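\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\def\P{\mathbb P}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\cL}{\mathcal L}

\title{The price of one-dimensional strategies\\ in Wiener disorder detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Bayesian detection of a drift change of a Brownian motion. The coefficients are constant, the disorder time is exponential, and the new drift is an independent random variable with values in $[l,r]\subset(0,\infty)$. We show that Shiryaev's classical strategy, tuned to the harmonic mean of $l$ and $r$ and given a suitable threshold, always comes within the factor $(l+r)^2/(4lr)$ of the minimal Bayes risk. We then construct examples showing that this factor is best possible, even if one may monitor any time-homogeneous, non-degenerate scalar diffusion driven by the observations.
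\end{abstract}

\section{Introduction}

In the Wiener disorder problem with a random magnitude, the observed process is
\[
Y_t=B(t-\Theta)^++\sigma W_t .
\]
Here $W$ is a standard Brownian motion, the disorder time $\Theta$ has constant intensity $\lambda>0$, the magnitude $B$ has a distribution $\mu$ on an interval $[l,r]\subset(0,\infty)$, and $W,\Theta,B$ are independent. A stopping time $\tau$ is judged by its Bayes risk
\[
R(\tau)=\P(\tau<\Theta)+c\,\E[(\tau-\Theta)^+],\qquad c>0,
\]
whose infimum we denote by $V^\mu$. When $B$ is known, Shiryaev \cite{S78} showed that it is optimal to stop when a certain scalar diffusion reaches a threshold. When $B$ is random, the filter has one coordinate for each possible magnitude.

It is therefore tempting to use Shiryaev's strategy even though $B$ is random. Ekstr\"om and Vaicenavicius \cite[Theorem 3.3 and Corollary 3.1]{EV} estimated the cost of doing so. If $\tau$ is the strategy that would be optimal for the smallest magnitude $l$, they proved that
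\begin{equation}\label{E:EV}
V^{\delta_r}\le V^\mu\le R(\tau)\le V^{\delta_l}.
\end{equation}
The ratio of the outer terms can be arbitrarily close to $(r/l)^2$, see Remark~\ref{R:compare}. We determine exactly how far this multiplicative guarantee can be improved while monitoring a single scalar diffusion. The answer is the Kantorovich constant
\[
K:=\frac{(l+r)^2}{4lr}.
\]
For $r=2l$ it replaces the factor $4$ by $9/8$, and for $r=3l$ it replaces $9$ by $4/3$.

The {\bf upper bound} (Theorem~\ref{T:upper}) says that Shiryaev's strategy for the magnitude $2lr/(l+r)$, with a suitable threshold, has risk at most $KV^\mu$ for all $\lambda,c,\sigma$ and $\mu$. It rests on an exact inequality (Theorem~\ref{T:mis}): the efficiency of a Shiryaev strategy with a misspecified positive magnitude is, at every false alarm level, at least its asymptotic efficiency. The {\bf lower bound} (Theorem~\ref{T:lower}) concerns all strategies that raise the alarm when a solution of
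\[
\ud S_t=f(S_t)\ud t+g(S_t)\ud Y_t
\]
leaves an interval, where $f$ and $g>0$ are locally Lipschitz and reflection is allowed. These include Shiryaev's strategies with arbitrary parameters, and the Shiryaev--Roberts, CUSUM and EWMA charts. For the prior proportional to $l^3\delta_l+r^3\delta_r$, all of them have risk at least $(K-o(1))V^\mu$, uniformly, as $c\to0$ and then $\lambda\to0$.

Misspecified magnitudes have mostly been studied asymptotically or numerically. Pollak and Siegmund \cite{PS85} and Srivastava and Wu \cite{SW} compare particular charts for Brownian motion, and \cite{DPS} is a numerical study in discrete time. Nikiforov \cite{N} covers a range of magnitudes by parallel charts with a prescribed asymptotic efficiency, and Geng, Bayraktar and Lai \cite{GBL} do so in the Bayesian discrete-time setting. For a single Gaussian chart, the first-order formulas in \cite[Theorems III.1 and III.3]{GBL} already lead to the harmonic mean and to $K$ as the false alarm probability and the intensity vanish. What is added here is that the bound holds with no limit taken, and that no other statistic in the above class improves it. For asymptotic results with a normally distributed magnitude, see Beibel \cite{B}. For robustness with respect to a least favourable distribution, see \cite{UVM}.

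\section{Model formulation}

Throughout, $0<l<r$, and $\Theta$ has distribution $\pi\delta_0+(1-\pi)\mathrm{Exp}(\lambda)$ with $\pi\in[0,1)$. This is the constant-coefficient model of \cite[Section 3.2]{EV}, in the case where the magnitude has the same distribution on $\{\Theta=0\}$ as on $\{\Theta>0\}$. The support of $\mu$ need not be finite. Dividing $Y$ by $\sigma$ does not change $K$, so we take $\sigma=1$.

A \emph{strategy} is a stopping time of the filtration generated by $Y$. For $b\ge0$, let $\P_b$ be the law under which $Y_t=bt+W_t$ for all $t\geq 0$. The false alarm probability
\[
\alpha(\tau):=\P(\tau<\Theta)=(1-\pi)\E_0[e^{-\lambda\tau}]
\]
does not depend on $\mu$. Writing $D_b(\tau)$ for the expected delay $\E[(\tau-\Theta)^+]$ when $B\equiv b$, we have
\[
R(\tau)=\alpha(\tau)+c\int D_b(\tau)\,\mu(\mathrm d b).
\]
We also set
\[
m(\beta,b):=\lambda+\beta b-\tfrac12\beta^2,\qquad m_b:=m(b,b)=\lambda+\tfrac12b^2,
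\]
and note that $m(\beta,b)=m_b-\frac12(b-\beta)^2\le m_b$.

\subsection{Shiryaev's strategies}

Let $\varphi=\pi/(1-\pi)$. An observer who believes that the magnitude is $\beta>0$ computes the posterior odds of a disorder from
\[
\ud\Phi_t=\lambda(1+\Phi_t)\ud t+\beta\Phi_t\ud Y_t,\qquad\Phi_0=\varphi .
\]
For $A\ge\varphi$, let $\tau^\beta_A:=\inf\{t\ge0:\Phi_t\ge A\}$. Under $\P_0$, the process $e^{-\lambda t}(1+\Phi_t)$ stopped at $\tau_A^\beta$ is a bounded martingale. Hence
\begin{equation}\label{E:pfa}
\alpha(\tau^\beta_A)=\frac1{1+A}\qquad\text{for every }\beta>0.
\end{equation}
We use Shiryaev's solution of the problem with a known magnitude and a prescribed false alarm probability \cite[Section 4.4]{S78}: for every $b>0$, every $A\ge\varphi$ and every strategy $\tau$,
\begin{equation}\label{E:Shir}
\alpha(\tau)\le\frac1{1+A}\quad\Longrightarrow\quad D_b(\tau)\ge D_b(\tau^b_A).
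\end{equation}

\subsection{One-dimensional strategies}\label{S:one}

Let $-\infty\le a_-<a_+<\infty$, and let $I$ be $(a_-,a_+]$ or, if $a_-$ is finite, possibly $[a_-,a_+]$. Let $f$ and $g$ be locally Lipschitz on $I$, with $g>0$ on $(a_-,a_+]$. A \emph{one-dimensional strategy} runs
\[
\ud S_t=f(S_t)\ud t+g(S_t)\ud Y_t
\]
from a point $S_0\in I$ and raises the alarm when $S$ reaches $a_+$. The lower endpoint is of one of the following types.
\begin{enumerate}[(i)]
\item $a_-\notin I$, and $S$ never reaches $a_-$.
\item $a_-\in I$, and $S$ is reflected there. We require $g(a_-)>0$ or $f(a_-)>0$, so that $S$ leaves $a_-$ immediately.
\item $a_-\in I$, $g(a_-)>0$, and reaching $a_-$ also raises the alarm.
\end{enumerate}
All these ingredients may depend on the parameters of the model. We denote by $V_1^\mu$ the infimum of $R(\tau)$ over one-dimensional strategies.

\begin{remark}
Shiryaev's strategies, with any assumed positive magnitude, intensity and initial value, are of type (ii) with $a_-=0$; the reflection is then never active. This covers the misspecified strategies in parts 1(a) and 2 of \cite[Theorem 3.3]{EV}. The Shiryaev--Roberts chart ($f=1$, $g(x)=\beta x$) and the CUSUM chart ($f=-\beta^2/2$, $g=\beta$) are also of type (ii). One- and two-sided EWMA charts are of types (i) and (iii). Strategies that run the full filter, or use time-dependent coefficients, are in general outside the class.
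\end{remark}

\section{Sharp robustness bounds}

\subsection{The upper bound}

We first compare a misspecified Shiryaev strategy with the correctly specified one that has the same false alarm probability.

\begin{theorem}[Cost of a misspecified magnitude]\label{T:mis}
For all $\beta,b>0$ and $A\ge\varphi$,
\begin{equation}\label{E:mis}
m(\beta,b)\,D_b(\tau^\beta_A)\le m_b\,D_b(\tau^b_A).
\end{equation}
If $m(\beta,b)>0$, then
\begin{equation}\label{E:asy}
D_b(\tau_A^\beta)\sim\frac{\log A}{m(\beta,b)}\qquad\text{as }A\to\infty,
\end{equation}
so the ratio of the two sides of \eqref{E:mis} tends to one.
\end{theorem}

The asymptotics \eqref{E:asy} are of a standard form; the point is that \eqref{E:mis} holds for every $A$. The proof uses a formula for the delay and an elementary inequality. Put
\[
\Lambda=\frac{2\lambda}{\beta^2},\qquad \eta=\frac{2b}{\beta}-1>-1,\qquad q=\frac{b^2}{\beta^2}=\frac{(1+\eta)^2}{4}.
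\]
For $x>0$, define the following functions of $s$, suppressing $x$ in the notation:
\[
H(s)=s+\frac{e^s-1}{x},\qquad Q(s)=(1+x)e^{-\eta s}+\int_0^se^{-\eta v}\ud v .
\]
Note that $H$ is an increasing bijection of $\R$ and does not depend on $\beta$ or $b$.

\begin{lemma}[Delay formula]\label{L:formula}
We have $D_b(\tau^\beta_A)=\int_\varphi^A\rho_{\beta,b}(x)\ud x$, where
\[
\rho_{\beta,b}(x)=\frac{2}{\beta^2(1+x)^2}\int_0^\infty Q(s)e^{-\Lambda H(s)}\ud s\ \le\ \frac2\lambda .
\]
\end{lemma}

\begin{proof}
Under $\P_b$, the generator of $\Phi$ is $\cL_b=\frac12\beta^2x^2\partial_x^2+(\lambda(1+x)+\beta bx)\partial_x$. Let $F(x)=x^\Lambda e^{-\Lambda/x}$, so that $F'=\Lambda(1+x)x^{-2}F$, and define
\[
k(x)=\frac{2}{\beta^2x^{\eta+1}F(x)}\int_0^xy^{\eta-1}F(y)\ud y,\qquad
j(x)=\frac1{F(x)}\int_0^xF(y)k(y)\ud y .
\]
Since $\eta+1>0$ and $y^{-2}F(y)\le F'(y)/\Lambda$, we have $0<k\le1/\lambda$, and hence $0<j(x)\le x/\lambda$. On $[0,A]$, set
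\[
T(x)=\int_x^Ak(y)\ud y,\qquad N(x)=(1+x)\int_x^A\frac{j(y)+T(y)}{(1+y)^2}\ud y .
\]
Differentiation gives $\cL_bT=-1$. It also gives $(1+x)N'-N=-(j+T)$ and $N''=\Lambda j/x^2$, so that $\cL_0N-\lambda N=-\lambda T$.

Both $T$ and $N$ vanish at $A$, are $C^2$ on $(0,A]$, and have bounded first derivatives. Moreover, $\Phi_t>0$ for $t>0$. With $\tau=\tau_A^\beta$, It\^o's formula therefore yields
\[
T(x)=\E_b[\tau\mid\Phi_0=x],\qquad
N(x)=\E_0\Big[\int_0^\tau\lambda e^{-\lambda t}T(\Phi_t)\ud t\;\Big|\;\Phi_0=x\Big].
\]
By the Markov property at $\Theta$, we have $D_b(\tau)=\pi T(\varphi)+(1-\pi)N(\varphi)$. This is the value at $\varphi$ of $(xT+N)/(1+x)$, a function that vanishes at $A$ and has derivative
\[
-\frac{(1+x)\,xk(x)+j(x)}{(1+x)^2}\ \ge\ -\frac2\lambda.
\]
Finally, the substitution $y=xe^{-s}$, preceded in the case of $j$ by Fubini's theorem, gives
\begin{align*}
xk(x)&=\frac2{\beta^2}\int_0^\infty e^{-\eta s}e^{-\Lambda H(s)}\ud s,\\
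j(x)&=\frac2{\beta^2}\int_0^\infty\Big(\int_0^se^{-\eta v}\ud v\Big)e^{-\Lambda H(s)}\ud s .
\end{align*}
The derivative above thus equals $-\rho_{\beta,b}(x)$.
\end{proof}

\begin{lemma}\label{L:elem}
For $x>0$ and $s\ge0$, let $\Delta(s)=1-Q(s)/(1+xe^{-s})$. Then
\[
H(s+\Delta(s))\le qH(s).
\]
\end{lemma}

\begin{proof}
Write $\Delta=\Delta(s)$, and put
\[
\varepsilon=\eta-1,\qquad \zeta=q-1=\varepsilon+\tfrac14\varepsilon^2,\qquad \Delta_0=\varepsilon\int_0^se^{-\eta v}\ud v .
\]
The definition of $\Delta$ can be rearranged as
\[
x(1-e^{-\varepsilon s}-\Delta)+e^s(\Delta_0-\Delta)=0 .
\]
Add $e^\Delta$ times this identity to $x(H(s+\Delta)-H(s))=x\Delta+e^s(e^\Delta-1)$. Using $1+y\le e^y$ three times, we get
\begin{align*}
x\big(H(s+\Delta)-H(s)\big)
&=x\big[\Delta+e^\Delta(1-\Delta)-e^{\Delta-\varepsilon s}\big]+e^s\big[e^\Delta(1+\Delta_0-\Delta)-1\big]\\
&\le x\varepsilon s+e^s(e^{\Delta_0}-1).
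\end{align*}
We need this to be at most $\zeta xH(s)=x\zeta s+\zeta(e^s-1)$. As $\varepsilon\le\zeta$, it suffices to show that
\begin{equation}\label{E:D0}
\Delta_0\le\log\big(1+\zeta(1-e^{-s})\big).
\end{equation}
For $\gamma>-1$ we have
\[
\log\big(1+\gamma(1-e^{-s})\big)=\int_0^s\frac{\gamma e^{-v}}{1+\gamma(1-e^{-v})}\ud v .
\]
If $\varepsilon\ge0$, take $\gamma=\varepsilon$. The denominator is at most $1+\varepsilon v\le e^{\varepsilon v}$, so the integral is at least $\Delta_0$, and \eqref{E:D0} follows from $\varepsilon\le\zeta$.

If $\varepsilon<0$, then $-1<\zeta<0$, and we take $\gamma=\zeta$. By convexity of the exponential, the denominator $(1+\zeta)+(-\zeta)e^{-v}$ is at least $e^{\zeta v}\ge e^{\varepsilon v}$. The integrand is then at least $\zeta e^{-\eta v}\ge\varepsilon e^{-\eta v}$, which gives \eqref{E:D0} again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:mis}]
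Fix $x>0$. We have $m(\beta,b)=\frac12\beta^2(\Lambda+\eta)$, as well as
\[
\eta Q=1-Q',\qquad Q(0)=1+x,\qquad 1-\frac1{H'(s)}=\frac1{1+xe^{-s}} .
\]
Integrating the term containing $1-Q'$ by parts, we obtain
\begin{align}
(1+x)^2m(\beta,b)\rho_{\beta,b}(x)
&=\int_0^\infty(\Lambda Q+1-Q')e^{-\Lambda H}\ud s\notag\\
&=\int_0^\infty\Big(\frac Q{H'}+s-Q+1+x\Big)\Lambda H'e^{-\Lambda H}\ud s\notag\\
&=x+\int_0^\infty\big(s+\Delta(s)\big)\Lambda H'(s)e^{-\Lambda H(s)}\ud s.\label{E:rep}
\end{align}
By Lemma~\ref{L:elem} and the substitution $t=\Lambda H(s)$, this is at most
\[
x+\int_0^\infty H^{-1}\Big(\frac{qt}{\Lambda}\Big)e^{-t}\ud t
=x+\int_0^\infty H^{-1}\Big(\frac{b^2t}{2\lambda}\Big)e^{-t}\ud t .
\]
The last expression does not depend on $\beta$. It coincides with \eqref{E:rep} when $\beta=b$, because then $q=1$, $Q(s)=1+xe^{-s}$ and $\Delta\equiv0$. Thus $m(\beta,b)\rho_{\beta,b}(x)\le m_b\rho_{b,b}(x)$, and integration over $(\varphi,A)$ proves \eqref{E:mis}.

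If $m(\beta,b)>0$, then $\Lambda+\eta>0$. Dominated convergence in Lemma~\ref{L:formula} then gives
\[
\lim_{x\to\infty}x\rho_{\beta,b}(x)=\frac2{\beta^2}\int_0^\infty e^{-(\Lambda+\eta)s}\ud s=\frac1{m(\beta,b)},
\]
which implies \eqref{E:asy}.
\end{proof}

We now return to a random magnitude. Define
\begin{equation}\label{E:Vlow}
\underline V^\mu:=\min_{A\ge\varphi}\Big\{\frac1{1+A}+c\int D_b(\tau^b_A)\,\mu(\mathrm d b)\Big\}.
\end{equation}
The expression in braces is explicit and continuous in $A$ by Lemma~\ref{L:formula}. It tends to infinity by \eqref{E:asy} and monotone convergence, so a minimiser $A_*$ exists.

\begin{theorem}[Tuning to the harmonic mean]\label{T:upper}
Let $h=2lr/(l+r)$, and let $\lambda,c>0$ and $\pi\in[0,1)$ be arbitrary.
\begin{enumerate}
\item Let $\tau$ be any strategy with $\alpha(\tau)>0$, and put $A=1/\alpha(\tau)-1$. Then
\[
\alpha(\tau_A^h)=\alpha(\tau),\qquad D_b(\tau^h_A)\le KD_b(\tau)\quad\text{for all }b\in[l,r].
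\]
\item For every prior $\mu$ on $[l,r]$,
\[
\underline V^\mu\le V^\mu\le V^\mu_1\le R(\tau^h_{A_*})\le K\underline V^\mu .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $b\in[l,r]$ we have $|1-h/b|\le(r-l)/(r+l)$. Therefore
\[
m(h,b)=\lambda+\frac{b^2}2\Big(1-\Big(1-\frac hb\Big)^2\Big)\ge\lambda+\frac{b^2}{2K}\ge\frac{m_b}K ,
\]
and Theorem~\ref{T:mis} gives
\begin{equation}\label{E:K}
D_b(\tau_A^h)\le KD_b(\tau^b_A)\qquad\text{for all }A\ge\varphi .
\end{equation}
In the first claim, $A\ge\varphi$ because $\alpha(\tau)\le1-\pi$. That claim now follows from \eqref{E:pfa}, \eqref{E:Shir} and \eqref{E:K}.

For the second claim, \eqref{E:Shir} with $A=1/\alpha(\tau)-1$ shows that $R(\tau)\ge\underline V^\mu$ whenever $\alpha(\tau)>0$. If $\alpha(\tau)=0$, then \eqref{E:Shir} applies for every $A$, and $R(\tau)=\infty$. This proves the first inequality. The next two hold by definition, and the last follows from \eqref{E:pfa} and \eqref{E:K} with $A=A_*$.
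\end{proof}

\begin{remark}\label{R:compare}
\leavevmode
\begin{enumerate}
\item For $\mu=\delta_b$, formula \eqref{E:Vlow} gives $V^{\delta_b}$ itself, so $V^{\delta_b}\sim c\log(1/c)/m_b$ as $c\to0$ by \eqref{E:asy}. The ratio of the outer terms in \eqref{E:EV} thus tends to $m_r/m_l$, which approaches $(r/l)^2$ as $\lambda\to0$.
\item With the tuning $\beta=l$ used in \cite{EV}, but the threshold $A_*$, the same proof gives the factor $r^2/(l(2r-l))$. For large $r/l$ this is about $2K$.
\item The constant improves if it may depend on $\lambda$. Put $\hat b=\sqrt{b^2+2\lambda}$ and $\beta=(l\hat r+r\hat l)/(\hat l+\hat r)$. On $[l,r]$, the function $(b-\beta)/\hat b$ increases from $-\omega$ to $\omega$, where $\omega=(r-l)/(\hat l+\hat r)$. Since $m(\beta,b)/m_b=1-(b-\beta)^2/\hat b^2$, Theorem~\ref{T:upper} holds for this $\beta$ with $1/(1-\omega^2)<K$ in place of $K$. Examples that approach $K$ must therefore have $\lambda\to0$.
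\end{enumerate}
\end{remark}

\subsection{The lower bound}

A general one-dimensional strategy can weight the observations differently in different states, and one might hope to use this freedom to adapt to the magnitude. We show that this does not improve the worst-case factor. Set
\[
n=l+r,\qquad M=\frac{n^3}{2l^4r}.
\]

\begin{theorem}[No one-dimensional strategy does better]\label{T:lower}
Let $\pi=0$, $0<\lambda<1/M$ and
\[
\mu=\frac{l^3\delta_l+r^3\delta_r}{l^3+r^3}.
\]
Then
\[
\liminf_{c\downarrow0}\frac{V_1^\mu}{V^\mu}\ge(1-\lambda M)K .
\]
\end{theorem}

The main step is an inequality that links the behaviour of a strategy under the three drifts $0$, $l$ and $r$. Let
\[
\theta=1-\lambda M,\qquad\kappa_b=\frac{\theta n^2}{2b},\qquad
\Gamma=\kappa_l+\kappa_r,\qquad C=\sum_{b\in\{l,r\}}\kappa_b\log(Mm_b).
\]
Then
\begin{equation}\label{E:Gamma}
\Gamma=2n\theta K=\theta l^3M\le l^3M\le l^3/\lambda .
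\end{equation}
Also, $M\ge2/l^2\ge1/m_b$ for $b\in\{l,r\}$, so $C\ge0$. Given a one-dimensional strategy $\tau$, we use a superscript $x$ to indicate that $S_0=x$, and write
\[
\psi(x)=\E_0^x[e^{-\lambda\tau}],\qquad u(x)=-\log\psi(x),\qquad T_b(x)=\E^x_b[\tau].
\]

\begin{lemma}[Three-drift inequality]\label{L:three}
If $\lambda M<1$, then every one-dimensional strategy satisfies
\begin{equation}\label{E:three}
l^3T_l(x)+r^3T_r(x)\ge\Gamma u(x)-C,\qquad x\in I.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a differential equation.}
It is enough to consider $x\in J:=(a_-,a_+)$. Indeed, $u=0$ at an alarm level. For type (ii), we have $T_b(a_-)\ge T_b(x)$, and $u(x)\to u(a_-)$ as $x\downarrow a_-$, since $S$ leaves $a_-$ immediately. If $T_b$ is infinite at one point of $J$, it is infinite on all of $J$. We may thus assume that $T_l$ and $T_r$ are finite. In what follows, $b\in\{l,r\}$.

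Now let $\cL_b=\frac12g^2\partial_x^2+(f+bg)\partial_x$ denote the generator of $S$ under $\P_b$, and similarly $\cL_0$. By the strong Markov property, $\psi$ and $T_b$ solve Dirichlet problems on compact subintervals of $(a_-,a_+]$, and on $[a_-,a_+]$ for type (iii). They are therefore $C^2$ there, with
\[
\cL_0\psi=\lambda\psi,\qquad\cL_bT_b=-1 .
\]
In terms of $z:=-gu'=g\psi'/\psi$, the first equation gives
\begin{equation}\label{E:Lu}
\cL_bu=-m(z,b).
\end{equation}
One may think of $z(x)$ as the magnitude to which the strategy is tuned in state $x$.

On $J$ we have $0<\psi<1=\psi(a_+)$, and $\psi''>0$ at every zero of $\psi'$. Hence $\{x\in J:z(x)>0\}=(x_*,a_+)$ for some $x_*\in[a_-,a_+)$. For types (i) and (ii), $\psi$ is non-decreasing, which forces $x_*=a_-$. For type (iii), $x_*\in J$ is the maximum point of $u$.

On $(x_*,a_+)$ we use $-u$ as an increasing coordinate, and denote differentiation with respect to it by a dot. Define $w_b:=T_b'/u'$ there. Substituting $T_b'=w_bu'$ into $\cL_bT_b=-1$ and using \eqref{E:Lu}, we find
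\begin{equation}\label{E:w}
\tfrac12z^2\dot w_b+m(z,b)\,w_b=1 .
\end{equation}
The key fact is that the same function $z$ appears for $b=l$ and for $b=r$.

\medskip\noindent
\emph{Step 2: if $\bar x\in[x_*,a_+)$ and $w_b\ge1/m_b$ on $(\bar x,a_+)$ for both values of $b$, then \eqref{E:three} holds on $(\bar x,a_+)$.}
Consider
\[
U=\kappa_l\log(w_l\wedge M)+\kappa_r\log(w_r\wedge M).
\]
On $(\bar x,a_+)$, this function is locally Lipschitz and has oscillation at most $C$. Almost everywhere,
\[
l^3w_l+r^3w_r+\dot U=G_l+G_r,\qquad
G_b:=b^3w_b+\kappa_b\mathbf 1_{\{w_b<M\}}\frac{\dot w_b}{w_b}.
\]
We claim that $G_l+G_r\ge\Gamma$. By \eqref{E:w},
\[
\frac{\dot w_b}{w_b}=\frac2{z^2}\Big(\frac1{w_b}-\lambda\Big)-\frac{2b}z+1 .
\]
Put $y=\theta n/z>0$. Where $w_b<M$, we have $1/w_b-\lambda\ge\theta/w_b$, and so
\begin{equation}\label{E:G}
G_b\ge b^3w_b+\frac{y^2}{bw_b}-ny+\kappa_b\ge(2b-n)y+\kappa_b .
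\end{equation}
Since $2r>n$, it follows that $G_r\ge0$ whether or not $w_r<M$. There are three cases.
\begin{enumerate}[(a)]
\item If $w_l<M$ and $w_r<M$, add \eqref{E:G} for $b=l$ and $b=r$. The terms in $y$ cancel, and $G_l+G_r\ge\kappa_l+\kappa_r=\Gamma$.
\item If $w_l\ge M$, then $G_l+G_r\ge l^3M\ge\Gamma$.
\item If $w_l<M\le w_r$, minimising the middle expression in \eqref{E:G} over $y$ gives
\[
G_l\ge-l\big(\tfrac14n^2-l^2\big)w_l\ge-l(r^2-l^2)M .
\]
Hence $G_l+G_r\ge(r^3-lr^2+l^3)M\ge l^3M\ge\Gamma$.
\end{enumerate}
This proves the claim. Since $\dot T_b=-w_b$, integrating it with respect to $-u$ over $[x,x']\subset(\bar x,a_+)$ yields
\[
\sum_bb^3\big(T_b(x)-T_b(x')\big)+C\ge\Gamma\big(u(x)-u(x')\big).
\]
Here $T_b(x')\ge0$, and $u(x')\to0$ as $x'\uparrow a_+$. This gives \eqref{E:three}.

\medskip\noindent
\emph{Step 3: types (i) and (ii).}
We verify the hypothesis of Step 2 by Wald's classical information bound. Let $x<x'$ be in $J$, and let $\tau'$ be the hitting time of $x'$. Then $\E_b^x[\tau']=T_b(x)-T_b(x')<\infty$. Girsanov's theorem, Jensen's inequality and Wald's identity give
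\[
\frac{\psi(x)}{\psi(x')}=\E^x_0\big[e^{-\lambda\tau'}\big]
=\E_b^x\big[e^{-m_b\tau'-bW_{\tau'}}\big]\ge e^{-m_b(T_b(x)-T_b(x'))}.
\]
Thus $u(x)-u(x')\le m_b(T_b(x)-T_b(x'))$, so $w_b\ge1/m_b$ on $J$. Step 2 applies with $\bar x=a_-$.

\medskip\noindent
\emph{Step 4: type (iii).}
As $m(z,b)\le m_b$, equation \eqref{E:w} shows that $\dot w_b>0$ wherever $0\le w_b<1/m_b$. Consequently there is $x_b\in[x_*,a_+]$ such that $w_b<1/m_b$ on $(x_*,x_b)$ and $w_b\ge1/m_b$ on $(x_b,a_+)$. Let $\bar x=x_l\vee x_r$. By Step 2, it remains to treat $[a_-,\bar x]$.

On $[a_-,x_*]$ we have $z\le0$, and hence $m(z,b)\le\lambda$. For $0\le\gamma\le1/\lambda$, equation \eqref{E:Lu} then gives $\cL_b(T_b-\gamma u)\le0$. So on $[a_-,x_*]$ the function $T_b-\gamma u$ is concave in the natural scale of $\cL_b$, and it vanishes at $a_-$.

Suppose first that $\bar x=x_*$. Then \eqref{E:three} holds at $x_*$ by continuity. With $\gamma_b=\min\{T_b(x_*)/u(x_*),1/\lambda\}$, concavity gives $T_b\ge\gamma_bu$ on $[a_-,x_*]$. If $\gamma_b=1/\lambda$ for some $b$, then \eqref{E:three} follows from \eqref{E:Gamma}. Otherwise,
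\[
l^3T_l+r^3T_r\ge\frac u{u(x_*)}\big(\Gamma u(x_*)-C\big)\ge\Gamma u-C\qquad\text{on }[a_-,x_*].
\]

Suppose next that $\bar x=x_b>x_*$ for one of the values of $b$. On $(x_*,x_b)$ we have
\[
(T_b-u/\lambda)'=(w_b-1/\lambda)u'>0 .
\]
This derivative is therefore non-negative at $x_*$, and by concavity also on $[a_-,x_*]$. Hence $T_b\ge u/\lambda$ on $[a_-,\bar x]$, and \eqref{E:three} follows from \eqref{E:Gamma}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:lower}]
Let $\tau$ be a one-dimensional strategy, and put $\alpha=\alpha(\tau)=\psi(S_0)>0$. By the Markov property and Jensen's inequality,
\[
\alpha=\E_0\big[e^{-\lambda(t\wedge\tau)}\psi(S_{t\wedge\tau})\big]\ge\exp\big(-\lambda t-\E_0[u(S_{t\wedge\tau})]\big).
\]
Thus $\E_0[u(S_{t\wedge\tau})]\ge\log(1/\alpha)-\lambda t$. The Markov property at $\Theta$ gives
\[
D_b(\tau)=\int_0^\infty\lambda e^{-\lambda t}\,\E_0[T_b(S_{t\wedge\tau})]\ud t .
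\]
Combining these facts with Lemma~\ref{L:three}, we get
\[
l^3D_l(\tau)+r^3D_r(\tau)\ge\Gamma\Big(\log\frac1\alpha-1\Big)-C .
\]
Let $c'=c/(l^3+r^3)$. The function $\alpha\mapsto\alpha+c'\Gamma(\log(1/\alpha)-1)$ is smallest at $\alpha=c'\Gamma$. Since $\Gamma$ and $C$ do not depend on the strategy, we conclude that
\begin{equation}\label{E:V1}
V_1^\mu\ge c'\Gamma\log\frac1{c'\Gamma}-c'C=(\Gamma+o(1))\,c'\log\frac1c\qquad\text{as }c\downarrow0.
\end{equation}

To bound $V^\mu$ from above, we run two of Shiryaev's strategies in parallel, as in \cite{GBL}. Let $\hat\tau=\tau^l_{1/c}\wedge\tau^r_{1/c}$. By \eqref{E:pfa}, $\alpha(\hat\tau)\le2c$. By \eqref{E:asy}, for $b\in\{l,r\}$,
\[
D_b(\hat\tau)\le D_b(\tau^b_{1/c})\sim\frac{\log(1/c)}{m_b}.
\]
As $b^3/m_b\le2b$, this gives
\begin{equation}\label{E:V}
V^\mu\le R(\hat\tau)\le(2n+o(1))\,c'\log\frac1c .
\end{equation}
The theorem follows from \eqref{E:V1}, \eqref{E:V} and the identity $\Gamma/(2n)=\theta K$ in \eqref{E:Gamma}.
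\end{proof}

\begin{remark}
In these examples, a second statistic removes the loss to first order. Indeed, $V^\mu\ge\int V^{\delta_b}\mu(\mathrm d b)$, so the estimates for $\hat\tau$ and Remark~\ref{R:compare} give $R(\hat\tau)/V^\mu\to1$ as $c\downarrow0$.
\end{remark}

Letting $\lambda\downarrow0$ in Theorem~\ref{T:lower} and comparing with Theorem~\ref{T:upper}, we obtain the exact worst case.

\begin{corollary}[The price of one dimension]
Let $0<l<r$, and let $V_1^\mu$ be the infimum of the Bayes risk over the strategies of Section~\ref{S:one}. Then
\[
\sup\frac{V_1^\mu}{V^\mu}=\frac{(l+r)^2}{4lr},
\]
where the supremum is over all $\lambda,c>0$, $\pi\in[0,1)$ and priors $\mu$ on $[l,r]$. The value is the same if the infimum defining $V_1^\mu$ is restricted to Shiryaev's strategies for the magnitude $2lr/(l+r)$.
\end{corollary}

\end{document}
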